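# Adjacent-Window Fluctuations of Gaussian Rolling-Covariance Projectors: the Worst-Case Rate over All Spectra and the Supercritical Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\widehat P_t$ be the top-$r$ spectral projector of the sample covariance of the last $W$ terms of an i.i.d. $N(0,\Sigma)$ sequence. An earlier manuscript proved $\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2\asymp r/W^2$ for a fixed number of spikes, proportional to the dimension, above a bounded bulk. It obtained the constant only conditionally. We remove the spectral assumptions. For $1\le r\le W/2$, the supremum of this expectation over all dimensions and all $\Sigma$ of rank at least $r$ has exact order $(r/W)^{2/3}\log W$, with absolute constants. For fixed $r$ we also give an asymptotically exact formula, uniform in the dimension. It holds whenever the $r$-th eigenvalue has a fixed relative gap and exceeds the Baik–Ben Arous–Péché threshold by a fixed margin. The earlier constant follows unconditionally as a special case. The main tool is an integration-by-parts inequality for sample eigenvalues whose constants do not depend on $\Sigma$.

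## 1 Conventions on proof status

Each proposition, lemma and theorem below is proved from standard facts and the results cited where they are used. No step is deferred, and nothing from the earlier manuscript [1] is assumed.

We reduce the increment to a function of the pooled sample eigenvalues (§3.1) and prove an integration-by-parts inequality for them (§3.2). This gives a local resolvent estimate (§3.3) and level repulsion (§3.4), and then the universal upper bound (§3.5). The matching lower bound is in §3.6 and the exact formula in §3.7. Theorem 5.1 collects the conclusions, and Remark 5.2 discusses earlier work.

Constants $c,C>0$ are absolute, except in §3.7. We freely use Bernstein's inequality, net arguments, and standard bounds for extreme singular values of Gaussian matrices, including their inverse moments.

## 2 Setup and assumptions

Let $\widehat P_t$ be the top-$r$ spectral projector of $W^{-1}\sum_{s=t-W+1}^t\mathbf x_s\mathbf x_s^\top$, and put

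$$D=D_{W,r}(\Sigma)=\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2,\qquad N=W+1,\qquad \theta=(r/N)^{1/3}.$$

**Assumption 2.1 (Static Gaussian null).** The $\mathbf x_s\in\mathbb R^n$ are i.i.d. $N(0,\Sigma)$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\Sigma$ satisfy $\lambda_r>0$, and $1\le r\le W/2$.

This assumption is always in force. The next is needed only for the exact formula. For $i\le r<j$ write $u_{ij}=\lambda_j/(\lambda_i-\lambda_j)$.

**Assumption 2.2 (Supercritical spectrum).** For a fixed $\varepsilon\in(0,1)$,

$$\lambda_{r+1}\le(1-\varepsilon)\lambda_r,\qquad \sum_{j>r}u_{rj}^2\le(1-\varepsilon)W .$$

The two windows together contain $N$ observations. Their Gram matrix is

$$G=\sum_{k=1}^n\lambda_kg_kg_k^\top,\qquad g_k\ \text{i.i.d. }N(0,I_N).$$

Nonzero sample eigenvalues are almost surely simple, so $D$ is continuous in $\Sigma$ on $\{\lambda_r>0\}$. Appending zero coordinates does not change $D$. We may therefore assume that $\Sigma$ is positive definite and $n\ge N$, and in §3.2 that $8N$ divides $n$.

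## 3 Results proved here

### 3.1 Reduction to the pooled eigenvalues

Let $\ell_1>\dots>\ell_N>0$ be the eigenvalues of $G$. Let $w_1,\dots,w_N$ be i.i.d. $\chi_1^2$, independent of $\ell$. Write

$$m(z)=\sum_j\frac{w_j}{z-\ell_j}=m_+(z)+m_-(z),\qquad w=\sum_jw_j=w_++w_-,$$

where $+$ refers to $j\le r$ and $-$ to $j>r$. The zeros of $m$ are $\mu_i\in(\ell_{i+1},\ell_i)$, $i<N$. Define

$$\nu_i=\frac1{|m'(\mu_i)|},\qquad \pi_{ij}=\frac{\nu_iw_j}{(\mu_i-\ell_j)^2},\qquad X=\sum_{i\le r<j}\frac{\ell_j}{\mu_i}\,\pi_{ij}.$$

The compression of $\operatorname{diag}(\ell)$ to the hyperplane orthogonal to $(\sqrt{w_j})_j$ has eigenvalues $\mu_i$, and the $\pi_{ij}$ are the squared coordinates of its eigenvectors. The poles of $m_+m_-/m$ are the $\mu_i$, and its residues $\nu_im_-(\mu_i)^2$ add up to $w_+w_-/w$. Hence

$$\sum_j\pi_{ij}=1,\qquad\sum_i\pi_{ij}\le1,\qquad\sum_i\nu_im_-(\mu_i)^2\le w_+.\tag{1}$$

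**Proposition 3.1 (Spectral reduction).** *We have $\mathbb EX\le D\le6\,\mathbb EX$ and*

$$|D-4\,\mathbb EX|\le4\,\mathbb EX/W+4\,\mathbb EX^2 .$$

*Proof.* Put $S=\operatorname{diag}(\ell)$. By right orthogonal invariance, the pooled data matrix can be written $US^{1/2}O^\top$ with $O$ Haar distributed and independent of $(U,\ell)$. In the basis $U$, the two projectors are $Q(\xi)$ and $Q(\xi')$. Here $(\xi,\xi')$ is a uniform orthonormal pair, and $Q(\xi)$ is the top-$r$ projector of $S^{1/2}(I-\xi\xi^\top)S^{1/2}$.

Write $\xi_j^2=w_j/w$. The nonzero eigenvalues of this matrix are the $\mu_i$, with unit eigenvectors $v_i\propto(\sqrt{\ell_j}\,\xi_j/(\mu_i-\ell_j))_j$. Normalizing with $m(\mu_i)=0$ gives

$$v_i(j)^2=\frac{\ell_j}{\mu_i}\pi_{ij},\qquad \nu_iw=\mu_i\langle v_i,\mathbf x\rangle^2,\tag{2}$$

where $\mathbf x=S^{1/2}\xi$ is the deleted observation.

By sign symmetry, $\mathbb E[Q\mid\ell]=\operatorname{diag}(p_j)$. So the conditional variance of $Q$ is $\mathcal V=\sum_jp_j(1-p_j)$, and

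$$\bar X:=\mathbb E[X\mid\ell]=\sum_{j>r}p_j=\sum_{i\le r}(1-p_i).$$

This gives $2\bar X-2\bar X^2\le\mathcal V\le2\bar X$.

Since $\partial\mu_i/\partial\ell_j=\pi_{ij}$, the vector $p$ is the gradient of $\mathbb E_w\sum_{i\le r}\log\mu_i$ in the variables $\log\ell_j$. This function is symmetric. It is also convex: $\sum_{i\le r}\log\mu_i$ is the maximum of $\log\det(H^\top SH)$ over orthonormal $r$-frames $H\perp\xi$, and each such function is convex in $\log\ell$ by Cauchy–Binet. Thus $p_1\ge\dots\ge p_N$, and $\mathcal V\ge(p_r+1-p_{r+1})\bar X\ge\bar X$.

Finally, averaging over the equator $\xi^\perp$ annihilates odd spherical harmonics and multiplies those of degree $2k$ by $(-1)^k\prod_{l=1}^k\frac{2l-1}{N+2l-3}$ (the Funk–Hecke formula). For $k\ge1$ this has modulus at most $1/W$. Hence $|D-2\mathbb E\mathcal V|\le2\mathbb E\mathcal V/W$, and both claims follow. □

### 3.2 An integration-by-parts inequality for every covariance

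From now on $N$ exceeds a large absolute constant. Call a locally Lipschitz vector field $V$ on $\mathcal C=\{x_1>\dots>x_N>0\}$ *admissible* if

- $\sum_{i\le k}V_i\ge0$ for all $k$, with equality at $k=N$;
- $V_i/x_i$, $(V_i-V_j)/(x_i-x_j)$ and $\partial_iV_i$ are essentially bounded.

Put

$$\mathcal AV=\sum_i\partial_iV_i+\sum_{i<j}\frac{V_i-V_j}{x_i-x_j}.$$

**Proposition 3.2 (One-sided loop equation).** *There are a real number $\tau$, a random $x\in\mathcal C$ whose law is within $2e^{-N}$ of that of $(\ell_j-\tau)_j$ in total variation, and $\Theta=\Theta(x)\ge0$ with $\mathbb E\Theta\le CN$, such that every admissible $V$ satisfies*

$$\mathbb E\,\mathcal AV\le-\mathbb E\Big[\Theta\sum_iV_i/x_i\Big].\tag{3}$$

*Proof.* Say that an orthogonally invariant $C^2$ density $F$ on positive definite matrices has *defect* $\Theta\ge0$ if, wherever $F>0$,

$$\nabla^2\log F(A)[H,H]\ge-\Theta(A)\operatorname{tr}(A^{-1}HA^{-1}H)\quad\text{for all symmetric }H.\tag{4}$$

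We may take $\Theta$ invariant. We will use the following *mixture rule*, a consequence of Cauchy–Schwarz. If $F=\int\Phi_\omega\,d\omega$, then $\nabla^2\log F$ is at least the average of $\nabla^2\log\Phi_\omega$ with weights $\Phi_\omega/F$.

*Step 1: blocks.* Split the sum defining $G$ into consecutive blocks $G_0,G_1,\dots$ of $8N$ terms. Let $\sigma_l$ be the smallest $\lambda_k$ in block $l$. Then $G_l$ dominates $\sigma_l$ times a standard Wishart matrix, so $\mathbb E\|G_l^{-1}\|^2\le C/(N\sigma_l)^2$.

By polar decomposition, $G_l$ has density

$$F_l(A)\propto(\det A)^a\int\exp\big(-\tfrac12\operatorname{tr}(O^\top\Sigma_l^{-1}OA)\big)\,dO,\qquad a=\tfrac{7N-1}2.$$

Here $\Sigma_l$ is the diagonal covariance of the block, and $O$ ranges over $8N\times N$ isometries. The integral is log-convex in $A$, so $F_l$ has defect $a$. Extended by zero, $F_l$ is $C^2$ with bounded derivatives. This justifies the differentiations below.

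Put $T=\sum_{l\ge1}G_l$ and $v^2=\sum_{l\ge0}\sigma_l^2$. The coefficients $\lambda_k$ occurring in $T$ are at most $v$, and their squares sum to at most $8Nv^2$. Bernstein's inequality and a net give $\|T-\mathbb ET\|\le\Delta:=CNv$ with probability at least $1-2e^{-N}$.

Let $\widetilde T=T-\mathbb ET+3\Delta I$. Fix a smooth $\phi_1:\mathbb R\to[0,1]$ supported in $[1,5]$ and equal to $1$ on $[2,4]$. Reweight the law of $\widetilde T$ by $\phi^2$, where $\phi=\det\phi_1(\widetilde T/\Delta)$, and renormalize. This costs at most $2e^{-N}$ in total variation and forces $\Delta I\preceq\widetilde T\preceq5\Delta I$.

Let $x$ be the spectrum of $\widetilde G=G_0+\widetilde T$, and let $F$ be the density of $\widetilde G$. Before reweighting, $\widetilde G-G$ is a deterministic multiple of $I$. We claim that $F$ has a defect of mean at most $CN$.

*Step 2: the case $\sigma_0^2\ge v^2/2$.* We have $\widetilde G\preceq(1+5\Delta\|G_0^{-1}\|)G_0$. Applied to $F(A)=\mathbb EF_0(A-\widetilde T)$, the mixture rule gives the defect $a\,\mathbb E[(1+5\Delta\|G_0^{-1}\|)^2\mid\widetilde G]$. Its mean is at most $CN$.

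*Step 3: the case $\sigma_0^2<v^2/2$.* For $l\ge1$ put $t_l=\sigma_l^2/(v^2-\sigma_0^2)$. The unweighted density of $T$ is $\int\prod_{l\ge1}F_l(t_lT+H_l)\,dH$, the integral being over $\sum H_l=0$. By the mixture rule, its logarithmic Hessian is at least $-\kappa\|\cdot\|_F^2$, where

$$\mathbb E\kappa=a\sum_{l\ge1}t_l^2\,\mathbb E\|G_l^{-1}\|^2\le\frac C{Nv^2}\le\frac{CN}{\Delta^2}.$$

Moreover $\phi^2\nabla^2\log\phi^2=2\phi\nabla^2\phi-2\nabla\phi\otimes\nabla\phi$ has norm at most $CN^C/\Delta^2$ and vanishes outside an event of probability $2e^{-N}$. Since $\widetilde T\preceq5\Delta I$, the reweighted density $\widetilde F$ of $\widetilde T$ has a defect $\widetilde\Theta$ of mean at most $CN$.

In the convolution of $F_0$ and $\widetilde F$, substitute $G_0=A^{1/2}UA^{1/2}$. This matrix has the same spectrum as $U^{1/2}AU^{1/2}$, so

$$F(A)=(\det A)^{\frac{N+1}2}\int_{0\prec U\prec I}F_0(U^{1/2}AU^{1/2})\,\widetilde F\big((I-U)^{1/2}A(I-U)^{1/2}\big)\,dU .$$

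Both arguments are linear in $A$, and the trace in (4) is invariant under congruence. The mixture rule gives the defect $\frac{N+1}2+a+\mathbb E[\widetilde\Theta\mid\widetilde G]$. This proves the claim.

*Step 4: eigenvalues.* Apply (4) at $A=\operatorname{diag}(x)$ with $H=e_ie_j^\top+e_je_i^\top$. The result is

$$\frac{(\partial_i-\partial_j)\log F}{x_i-x_j}\ge-\frac{\Theta}{x_ix_j}.$$

So $\partial_i\log F-\Theta/x_i$ is nonincreasing in $i$. Summation by parts gives $\sum V_i\partial_i\log F\ge\Theta\sum V_i/x_i$.

The density of $x$ is proportional to $F\prod_{i<j}(x_i-x_j)$. Integration by parts therefore proves (3) for compactly supported $V$. In general, multiply $V$ by $\prod_i\phi_2(\epsilon\log(x_i-x_{i+1}))$, where $x_{N+1}=0$ and $\phi_2\ge0$ is a bump function equal to $1$ near $0$. By admissibility, the derivative of this cutoff along $V$ is $O(\epsilon)$. Let $\epsilon\to0$. □

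### 3.3 A local estimate at the spectral cut

Put $L=\lfloor r/(10\theta)\rfloor$. Then $L$ is large, $r/L\asymp\theta$, $L^3\le Nr^2$ and $L\le(N-r)/5$. Define a length $\eta=\eta(x)>0$ by

$$\sum_{j>r}\frac{\eta}{\eta+x_{r+1}-x_{\max(j,r+2L)}}=L .$$

The first $2L$ summands are equal and are the largest, so each summand $p_j$ is at most $1/2$. Implicit differentiation gives $\|\nabla\eta\|_1\le2\sum p_j^2/\sum p_j(1-p_j)\le2$. Set

$$y_j=\frac{x_j-x_{r+1}}\eta,\qquad\alpha=\frac\eta{x_{r+1}},\qquad s(z)=\sum_j\frac1{z-y_j},\qquad\Lambda=\sum_{j>r}\frac1{3-y_j}.$$

Note that $1+\alpha y_j=x_j/x_{r+1}>0$ and $L\ge(N-r)\alpha/(1+\alpha)$. From the definition of $\eta$,

$$\alpha\le\min\Big(\frac14,\frac{3L}N\Big),\qquad L\le\sum_{j>r}\frac1{1-y_j}\le3L,\qquad \frac L3\le\Lambda\le3L.\tag{5}$$

**Proposition 3.3 (Local estimate).** *Let $h_0>0$, and let $h:\mathcal C\to[h_0,1]$ be locally Lipschitz with $\|\nabla(\eta h)\|_1\le2$. Then, with $C$ independent of $h_0$,*

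$$\mathbb E|s(\mathrm ih)-\Lambda|^2\le C\big(r^2+\mathbb Eh^{-2}\big).$$

*Proof.* We apply (3) to a field whose pair sum is, up to errors, a perfect square. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. A subscript $j$ denotes evaluation at $y_j$. Define

$$K(y)=(y^2+h^2)(3-y),\qquad\omega(y)=\frac{\chi(y)(1+\alpha y)}{K(y)},\qquad M=\sum_j\omega_j,\qquad b=\frac1M\sum_j\omega_jy_j .$$

Terms with $\chi_j=0$ are omitted from all sums weighted by $\chi$. We have $-1/\alpha<b<2$. Put

$$f(y)=\omega(y)(y-b),\qquad\beta=\frac{1+\alpha b}{3-b}\le\frac{3}{2(3-b)},\qquad V_j=\eta\beta f_j .$$

The $V_j$ sum to zero, and the positive ones precede the negative ones. Both $\beta f'$ on $(-1/\alpha,\infty)$ and $V_j/x_j$ are bounded by $Ch_0^{-3}$. Together with Step 4, this shows that $V$ is admissible. The quantity we shall control is

$$Y=\sum_j\frac{\chi_j(1+\alpha y_j)}{(\mathrm ih-y_j)(3-y_j)}=-M(b+\mathrm ih),\qquad |Y|\le CN/h_0 .$$

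*Step 1: elementary bounds.* Put $J=|Y|/h$ and $\varrho_j=|y_j-\mathrm ih|$. We have $M(1+|b|/h)\le2J$ and $\sum\omega_j|y_j|\le\sum\omega_j(4-y_j)=M(4-b)$. Therefore

$$\sum_j\omega_j\Big(1+|y_j|+|y_j-b|+\frac{|y_j-b|}{\varrho_j}\Big)\le CJ,\qquad\alpha\sum_j\frac{\chi_j|y_j-b|}{K_j}\le C(J+r^2).\tag{6}$$

For the second bound, terms with $1+\alpha y_j\ge1/2$ are covered by the first. Each other term is at most $C\alpha^3$, and $N\alpha^3\le Cr^2$.

Let $\Gamma=\sum\chi_j(b-y_j)/K_j$. From $\sum f_j=0$ we obtain

$$(1+\alpha b)\Gamma=\alpha\sum_j\frac{\chi_j(y_j-b)^2}{K_j},\qquad(1-\alpha b)\Gamma=\alpha\sum_j\frac{\chi_j(y_j^2-b^2)}{K_j}.$$

By (5), $0\le\Gamma\le C\alpha L$. The right side of (3) equals $\mathbb E[\Theta\alpha\beta\Gamma]$, which is at most $CL^3/N\le Cr^2$.

*Step 2: the square.* Let $P(y)=(1+\alpha y)(y-b)$ and $\varphi=P/K$. The functional $p\mapsto\sum\chi_jp(y_j)/K_j$ annihilates $P$. On polynomials of degree at most two it therefore equals

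$$\frac{Mp(b)+\alpha\Gamma p(-1/\alpha)}{1+\alpha b}.$$

Apply it in each variable to $(P(y)K(y')-P(y')K(y))/(y-y')$. This polynomial has degree at most two in each variable. It vanishes at a pair of distinct roots of $P$, and equals $P'K$ when both variables are the same root. Writing $\varphi[\cdot,\cdot]$ for divided differences, we get

$$\beta\sum_{i,j}\chi_i\chi_j\varphi[y_i,y_j]=\frac{M^2K(b)-\alpha^2\Gamma^2K(-1/\alpha)}{3-b}\ge|Y|^2-C\alpha L^2\ge|Y|^2-Cr^2 .$$

Since $|K_j'/K_j|\le C/\varrho_j$ for $y_j\le2$, the diagonal terms contribute at most $C(J+r^2)$, by (6).

*Step 3: the cutoff.* With $\bar\chi=1-\chi$,

$$f_i-f_j=\chi_i\chi_j(\varphi_i-\varphi_j)+(f_i\bar\chi_j-f_j\bar\chi_i).$$

We bound the sum over pairs of the last bracket divided by $y_i-y_j$. Let $I_+=\{j:y_j>1/2\}$, which has at most $r$ elements, and let $I_-$ be its complement. Pairs in $I_-$ contribute zero. On $[1/2,\infty)$ we have $|f|+|f'|\le C(3-b)$, so pairs in $I_+$ contribute at most $Cr^2(3-b)$.

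For mixed pairs only $y_j\ge1$ matters. For such $j$, using $\sum f_i=0$,

$$\Big|\sum_{i\in I_-}\frac{f_i}{y_i-y_j}\Big|=\frac1{y_j}\Big|\sum_{i\in I_+}f_i+\sum_{i\in I_-}\frac{f_iy_i}{y_i-y_j}\Big|\le C\big(r(3-b)+|Y|+Y_1\big),$$

where $Y_1=\sum_i\chi_i(1+\alpha y_i)/(3-y_i)^2$. Here we used $|y_i-y_j|\ge(3-y_i)/5$ and $|f_i|\le\omega_i(|y_i|+|b|)$. After multiplication by $\beta$, the total cutoff error is at most $C(r^2+r|Y|+rY_1)$.

*Step 4: the divergence.* Direct differentiation gives

$$\eta\|\nabla y_k\|_1\le C(1+|y_k|),\qquad\eta\|\nabla h\|_1\le C,\qquad\eta\|\nabla\alpha\|_1\le C\alpha,$$

$$\eta\|\nabla(1+\alpha y_k)\|_1\le\alpha+(1+\alpha y_k).$$

For $y_k\le2$ it also gives $\eta\|\nabla\log K_k\|_1\le C(1+1/\varrho_k)$.

Let $\nabla^0$ denote the gradient with $b$ held fixed. At most $r$ terms involve $\chi'$, so (6) gives

$$\mathcal S:=\eta\sum_k\|\nabla^0f_k\|_1\le C\big(J+r^2+r(3-b)\big).$$

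Differentiating $\sum f_k=0$ gives $\eta M\|\nabla b\|_1\le\mathcal S$. Also

$$\sum_k|f_k|\le2M(3-b),\qquad\eta\|\nabla\beta\|_1\le\frac C{3-b}+\frac{C\eta\|\nabla b\|_1}{(3-b)^2}.$$

The product rule now yields $\sum_k\|\nabla V_k\|_1\le CM+C\mathcal S/(3-b)\le C(J+r^2)$.

*Step 5: conclusion.* Steps 2–4 show that

$$\mathcal AV\ge\tfrac12|Y|^2-C\big(|Y|/h+r|Y|+rY_1+r^2\big).$$

By (3), $\mathbb E|Y|^2\le C(r^2+\mathbb Eh^{-2}+r\,\mathbb EY_1)$. When $h=1$, (6) gives $Y_1\le C|Y|$, and hence $\mathbb EY_1\le Cr$. Since $Y_1$ does not depend on $h$, we have $\mathbb E|Y|^2\le C(r^2+\mathbb Eh^{-2})$ in general. Finally,

$$(3-\mathrm ih)Y=\sum_j\chi_j\Big(\frac{1+\mathrm i\alpha h}{\mathrm ih-y_j}-\frac{1+3\alpha}{3-y_j}\Big).$$

Thus $|s(\mathrm ih)-\Lambda|\le C(|Y|+r+\alpha L)$, and $\alpha L\le Cr$. □

### 3.4 Level repulsion

Let $\gamma=y_r$ be the rescaled gap at the cut. For an integer $k_0\ge3$, let $h_*$ be the minimum of $1$ and the $k_0$-th smallest $|y_j|$.

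**Lemma 3.4 (Repulsion).** *For a suitable absolute $k_0$ and all $u>0$,*

$$\mathbb Eh_*^{-2}\le Cr^2,\qquad\mathbb E\sum_{j\ne r,r+1}\frac1{y_j^2+\gamma^2}\le Cr^2,\qquad\mathbb P(\gamma\le u)\le Cr^2u^2 .$$

*Proof.* Apply Proposition 3.3 with $h=\max(h_0,h_*)$. When $h<1$ we have $|\operatorname{Im}s(\mathrm ih)|\ge k_0/(2h)$. So

$$\tfrac14k_0^2(\mathbb Eh^{-2}-1)\le C(r^2+\mathbb Eh^{-2}).$$

Fix $k_0$ large and let $h_0\to0$. This proves the first bound. By Fatou's lemma, it also gives $\mathbb E|\operatorname{Im}s(\mathrm ih_*)|^2\le Cr^2$.

A *$k$-block* is a set of $k$ consecutive indices containing $r$ and $r+1$. Let $d_k$ be the least diameter of $\{y_i:i\in I\}$ over $k$-blocks $I$, and put $\mathcal H_k=\sum_j(y_j^2+d_k^2)^{-1}$. Since $\mathcal H_{k_0}\le|\operatorname{Im}s(\mathrm ih_*)|/h_*$, we have $\mathbb E\mathcal H_{k_0}\le Cr^2$.

For $j$ outside a minimizing $k$-block, $d_{k+1}\le d_k+|y_j|$. Consequently

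$$\mathcal H_k\le kd_k^{-2}+3\mathcal H_{k+1},\qquad\sum_{j\ne r,r+1}(y_j^2+\gamma^2)^{-1}\le3\mathcal H_3.\tag{7}$$

Fix a $k$-block $I$ with $2\le k<k_0$, and let $\bar y$ be its mean. Set

$$\sigma^2=\sum_{i\in I}(y_i-\bar y)^2,\qquad H=(\bar y+1/\alpha)^{-2}+\sum_{j\notin I}(y_j-\bar y)^{-2}.$$

For $j\notin I$ we have $k|y_j-\bar y|\ge\max(|y_j|,d_{k+1})$. Also $k(\bar y+1/\alpha)\ge1/\alpha$. Thus $H\le C(1+\mathcal H_{k+1})$.

For a constant $B>0$ put $R=\min(\sigma^{-2},B)$ and $\psi=(R-4H)_+$. Take $V_i=\eta(y_i-\bar y)\psi$ for $i\in I$, and $V_i=0$ otherwise. Where $\psi>0$, all other $y_j$ and the point $-1/\alpha$ are at distance at least $2\sigma$ from $\bar y$. It follows that $V$ is admissible and that $-\sum V_i/x_i\le2k^2\alpha^2$. The right side of (3) is therefore at most $Cr^2$.

Pairs inside $I$ contribute $\binom k2\psi$ to $\mathcal AV$. Mixed pairs contribute

$$-\psi\sum_{j\notin I}\sum_{i\in I}\frac{(y_i-\bar y)^2}{(y_i-y_j)(\bar y-y_j)}\ge-2H .$$

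The divergence is $(k-1)\psi+\mathcal E\psi$, where $\mathcal E=\sum_{i\in I}\eta(y_i-\bar y)\partial_i$. We have $\mathcal E(\eta\sigma)=\eta\sigma$, $\mathcal E(H/\eta^2)=0$ and $|\mathcal E\log\eta|\le2\sigma$. Hence, almost everywhere,

$$\mathcal AV\ge\Big(\frac{k(k+1)}2-1\Big)R-2R\,\mathbf 1_{R<B}-C(H+\sqrt R).\tag{8}$$

This also holds where $\psi=0$, since there $R\le4H$.

For $k\ge3$, combine (3) with (8) and let $B\to\infty$. We obtain $\mathbb E\sigma^{-2}\le C(r^2+\mathbb E\mathcal H_{k+1})$. Summing over the at most $k$ blocks bounds $\mathbb Ed_k^{-2}$ in the same way. Downward induction in (7) gives $\mathbb E\mathcal H_3\le Cr^2$, which proves the second bound.

For $k=2$ we obtain $B\,\mathbb P(\sigma^{-2}\ge B)\le C(r^2+\mathbb E\sqrt R)$. Let $Z=\sup_{B'\le B}B'\,\mathbb P(\sigma^{-2}\ge B')$. Integrating the tail gives $\mathbb E\sqrt R\le2\sqrt Z$. So $Z\le C(r^2+\sqrt Z)$, and $Z\le Cr^2$. As $\sigma^2=\gamma^2/2$, the third bound follows. □

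### 3.5 The universal upper bound

**Theorem 3.5 (Upper bound).** *Under Assumption 2.1, $D\le C(r/W)^{2/3}\log W$.*

*Proof.* Bounded $W$ is covered by $D\le2r$. Otherwise use $X\le\sum_{i\le r<j}\pi_{ij}\le r$. The middle sum is unchanged by increasing affine maps of $\ell$. At a cost of $2re^{-N}$ we may therefore replace $\ell$ by $y$ in the definitions of $m,\mu_i,\nu_i,\pi_{ij}$.

For $i\le r<j$ we then have $y_j\le0<\mu_i$. Put $d=\mu_i-y_j$ and $\delta=\max(\gamma/2,1/L)$. We split the pairs according to the size of $d$.

*Two preliminary estimates.* For constant $h\in(0,1]$, Lemma 3.4 gives

$$\mathbb E\Big[\mathbf 1_{\gamma\le4h}\sum_j\frac1{y_j^2+h^2}\Big]\le Cr^2.\tag{9}$$

Next, take either a constant $h\in(0,1]$ and $z=\mathrm ih$, or $h=\min(1,\max(\gamma,1/L))$ and $z=\gamma/2$. In the second case we work on $\{1/L\le\gamma\le1\}$. In both cases $|z-y_j|\ge c|\mathrm ih-y_j|$. With $h'=\max(h,h_*)$,

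$$|s(z)-s(\mathrm ih')|\le C\sum_j\frac{h'}{|\mathrm ih-y_j|\,|\mathrm ih'-y_j|}.$$

Terms with $|\mathrm ih-y_j|\ge h'$ sum to at most $C|\operatorname{Im}s(\mathrm ih')|$. There are fewer than $k_0$ other terms, each at most $1/|\mathrm ih-y_j|$. Adding the variance over $w$ gives

$$\mathbb E_w|m(z)-\Lambda|^2\le C|s(\mathrm ih')-\Lambda|^2+C\sum_j\frac1{y_j^2+h^2}.\tag{10}$$

The first term on the right has mean at most $Cr^2$, by Proposition 3.3 and Lemma 3.4.

*Pairs with $d\ge1$.* By Cauchy–Schwarz, $|m_-'|/m_-^2$ is nonincreasing on $(0,\infty)$. Using (1), these pairs contribute at most

$$4\sum_{i\le r}\nu_i|m_-'(\mu_i+1)|\le4w_+\frac{|m_-'(1)|}{m_-(1)^2}.$$

By (5), and since $1+2vp\ge(1+2v)^p$ for $p\in[0,1]$, we have for $j>r$

$$\mathbb E_w\frac{w_j}{m_-(1)^2}\le\mathbb E_w\frac1{m_-(1)^2}\le\int_0^\infty v(1+2v)^{-L/2}\,dv\le\frac C{L^2}.\tag{11}$$

Also $\mathbb E\sum_{j>r}(1-y_j)^{-2}\le\mathbb E|\operatorname{Im}s(\mathrm i)|\le Cr$. The expected contribution is thus at most $Cr^2/L^2$.

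*Pairs with $\delta\le d<1$.* Use

$$d^{-2}\le C\int_{d/2}^d\frac h{\mu_i^2+h^2}\,\frac h{y_j^2+h^2}\,\frac{dh}h .$$

Partial fractions give $\sum_i\nu_ih/(\mu_i^2+h^2)\le\operatorname{Im}(1/m(\mathrm ih))$. Moreover $|\operatorname{Im}m|/|m|\le|m-\Lambda|/\Lambda$, because $\Lambda$ is real and positive. These pairs therefore contribute at most

$$\frac C{L^2}\int_{1/(2L)}^1\mathbf 1_{\gamma\le4h}\,|m(\mathrm ih)-\Lambda|^2\,\frac{dh}h .$$

By (9) and (10), the mean is at most $Cr^2L^{-2}\log L$.

*Pairs with $d<\min(\delta,1)$.* If $\gamma\le2/L$, these pairs contribute at most $\#\{j:|y_j|\le1/L\}$, by (1). The expectation on this event is at most $Cr^2/L^2$, by (9) with $h=1/L$.

If $\gamma>2/L$, such a pair must have $i=r$ and $\mu_r<\min(\gamma/2,1)$. The total contribution is then at most $1$, so it suffices to bound the probability. There are two cases.

- If $\gamma\le1$, then $m(\gamma/2)<0$. By (10) and Lemma 3.4, the probability is at most $CL^{-2}(r^2+\mathbb E[\gamma^{-2}\mathbf 1_{\gamma>2/L}])\le Cr^2L^{-2}\log L$.
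- If $\gamma>1$, then $m_-(1)\le m_-(\mu_r)=|m_+(\mu_r)|\le2w_+$. By (11), the probability is at most $Cr^2/L^2$.

Altogether $\mathbb EX\le C\theta^2\log N$. Proposition 3.1 finishes the proof. □

### 3.6 The matching lower bound

**Theorem 3.6 (Lower bound).** *For $1\le r\le W/2$ there is a positive definite $\Sigma$ of dimension at most $3N$ with $D\ge c(r/W)^{2/3}\log W$. If $r=1$ or $r>N^{1/4}$, one may take $\Sigma=I_{2N}$.*

*Proof.* Since $D_{W,r}(I_{2N})>0$, we may assume that $N$ is large. By Proposition 3.1 it suffices to bound $\mathbb EX$ from below. For identity covariance, the variables $\langle v_i,\mathbf x\rangle^2$ in (2) are i.i.d. $\chi_1^2$.

**Case $r>N^{1/4}$.** Take $\Sigma=I_{2N}$. Eigenvalue rigidity [2, Theorem 2.10] gives, with probability tending to one,

$$|\ell_j-\bar\ell_j|\le N^{1/8}(N/j)^{1/3}\qquad(j\le3N/4).$$

Here the Marchenko–Pastur locations satisfy $\bar\ell_j\asymp N$ and $\bar\ell_j-\bar\ell_{j+1}\le C(N/j)^{1/3}$. Hence $\ell_{r-2k}-\ell_{r+2k}\le Ck/\theta$ for $N^{1/8}\le k\le r/4$.

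By (2), the $(i,j)$ term of $X$ is $\langle v_i,\mathbf x\rangle^2\ell_jw_j/(w(\mu_i-\ell_j)^2)$. By the law of large numbers, its sum over $r-2k<i\le r-k$ and $r+k<j\le r+2k$ is at least $c\theta^2$ with probability at least $1/2$. There are at least $c\log N$ dyadic values of $k$, and their index sets are disjoint.

**Case $r\le N^{1/4}$.** Here $r\le1/\theta$ and $\log(1/\theta)\asymp\log N$.

*Step 1: a gap of at most typical size.* Let $s_j^{(k)}$ be the singular values of the first $k$ columns of a standard Gaussian $2N\times N$ matrix, and write $s_j=s_j^{(N)}$. The $s_j$ are distributed as the singular values of a bidiagonal matrix with diagonal $\chi_{2N},\chi_{2N-1},\dots$ and off-diagonal $\chi_{N-1},\chi_{N-2},\dots$ [3].

Take $2r+2$ unit vectors with sine profiles on the first $2r+2$ disjoint intervals of length $p=\lceil1/\theta\rceil$. For each, the sum of products of neighbouring coordinates is $\cos(\pi/(p+1))$. Since $\mathbb E\chi_k\ge\sqrt{k-1}$, each has expected Rayleigh quotient at least $\sqrt{2N}+\sqrt N-C\sqrt N\theta^2$.

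Ky Fan's inequality and $\mathbb Es_1\le\sqrt{2N}+\sqrt N$ give $\mathbb E\sum_{j\le2r+2}(s_1-s_j)\le Cr\sqrt N\theta^2$. Hence

$$\mathbb E(s_1-s_{r+1})\le C\sqrt N\theta^2=\frac{Cr}{\theta\sqrt N}.$$

Deleting a column lowers every singular value. By Ky Fan's inequality, it lowers the sum of the first $j$ by at most $\sum_{i\le j}s_i^{(k)}\xi_i^2$, with $\xi$ uniform on the sphere and independent of the singular values. So $\mathbb E(s_j^{(k)}-s_j^{(k-1)})\le Cj/\sqrt N$ for $N/2\le k\le N$. With $k=N-r$, telescoping gives

$$\mathbb E\sum_{j=1}^r\big(s_j^{(k+j)}-s_{j+1}^{(k+j)}\big)\le\mathbb E(s_1-s_{r+1})+\frac{Cr^2}{\sqrt N}\le\frac{Cr}{\theta\sqrt N}.$$

Choose $\rho\le r$ whose summand has mean at most $C/(\theta\sqrt N)$, and put $N'=N-r+\rho$.

*Step 2: squeezing the gap.* Use the notation of §3.1 for covariance $I_{2N}$, with $N'$ observations and rank $\rho$. By Step 1 and (2), the following event $\Omega$ has probability at least $1/2$:

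$$\gamma:=\ell_\rho-\ell_{\rho+1}\le C/\theta,\qquad w_\rho,w_{\rho+1}\in[c,C],\qquad\nu_{\rho+1}\ge c,\qquad\ell_{N'}\ge c\ell_1 .$$

Let $m_0$ be $m$ without its terms $\rho$ and $\rho+1$. It is decreasing between its poles, so on $\Omega$

$$m_0(\ell_{\rho+1})\le m_0(\mu_{\rho+1})=\sum_{j=\rho,\rho+1}\frac{w_j}{\ell_j-\mu_{\rho+1}}\le\sqrt{\frac{w_\rho+w_{\rho+1}}{\nu_{\rho+1}}}\le C.$$

For $\epsilon\in[\theta,1/2]$, contract $\ell_\rho,\ell_{\rho+1}$ about their midpoint $\bar\ell$ by the factor $\epsilon$. Let $z$ be the new zero between them. Let $d_1,d_2\le\epsilon\gamma$ be its distances to the upper and lower contracted points. From $m_0(z)=w_\rho/d_1-w_{\rho+1}/d_2\le C$ we get $1/d_1\le C(1+1/d_2)$.

The point $z$ lies in the central half of the original gap. Termwise comparison therefore gives

$$|m_0'(z)|\le\frac{16}\gamma\big(m_0(\ell_{\rho+1})-m_0(z)\big)\le C(1+1/d_2)^2 .$$

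On $\Omega$, the contracted configuration thus has $X\ge c\pi_{\rho,\rho+1}\ge c(1+d_2)^{-2}\ge c\theta^2/\epsilon^2$.

Given $\bar\ell$, the weights and the other eigenvalues, the density of $\gamma$ on its interval of allowed values is proportional to

$$\gamma\,(\bar\ell^2-\gamma^2/4)^{(2N-N'-1)/2}\prod_{j\ne\rho,\rho+1}\big((\ell_j-\bar\ell)^2-\gamma^2/4\big).$$

This is $\gamma$ times a nonincreasing function. So the image of $\Omega$ under the contraction has probability at least $\epsilon^2\mathbb P(\Omega)$. Hence $\mathbb P(X\ge c\theta^2/\epsilon^2)\ge\epsilon^2/2$ for $\theta\le\epsilon\le1/2$. Integrating this tail gives $\mathbb EX\ge c\theta^2\log N$.

*Step 3: restoring the rank.* Take $\Sigma=\operatorname{diag}(\lambda I_{r-\rho},I_{2N})$ with $N$ observations, and let $\lambda\to\infty$. The first $r-\rho$ eigenvalues of $G$ diverge. The others converge to the spectrum of its unit-variance part compressed to $\{g_1,\dots,g_{r-\rho}\}^\perp$. That spectrum has the law used in Step 2. Fatou's lemma transfers the bound to all sufficiently large $\lambda$. □

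### 3.7 The sharp constant

Define

$$\mathfrak f=4\sum_{i\le r}\mathfrak f_i,\qquad\mathfrak f_i=\frac{\sum_{j>r}u_{ij}(1+u_{ij})}{\big(W+\sum_{j>r}u_{ij}\big)\big(W-\sum_{j>r}u_{ij}^2\big)}.$$

**Theorem 3.7 (Supercritical formula).** *Fix $r$ and $\varepsilon$. As $W\to\infty$, $D=(1+o(1))\mathfrak f$, uniformly over all $n$ and $\Sigma$ satisfying Assumptions 2.1 and 2.2.*

*Proof.* We argue along an arbitrary sequence of models. Constants may depend on $r$ and $\varepsilon$. An event is *overwhelming* if its complement has probability $O(N^{-p})$ for every $p$. Scale so that $\lambda_r=1$, and put

$$T=\sum_{k>r}\lambda_kg_kg_k^\top,\qquad\tau=\sum_{k>r}\lambda_k,\qquad\Psi(q)=\frac Nq+\sum_{k>r}\frac{\lambda_k}{1-q\lambda_k}.$$

By Assumption 2.2, $\sum_{k>r}\lambda_k^2\le N$ and $\mathfrak f\asymp\tau/(N(N+\tau))$. There is also $\delta=\delta(\varepsilon)>0$ such that, for $0<q\le1+4\delta$ and $k>r$,

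$$1-q\lambda_k\ge c,\qquad-\Psi'(q)\asymp N/q^2,\qquad\Psi(q)-\tau\asymp N/q.$$

*Step 1: the range of $T$.* The event

$$(\tau-CN)I\preceq T\preceq\Psi(1+3\delta)I\tag{12}$$

is overwhelming. The lower bound follows from Bernstein's inequality and a net. For the upper bound, let $\Sigma_-=\operatorname{diag}(\lambda_k)_{k>r}$. The Slepian–Gordon comparison [4] gives

$$\mathbb P(\|T\|^{1/2}>a)\le2\,\mathbb P\Big(\max_{|u|=1}\big\{\langle\zeta,\Sigma_-^{1/2}u\rangle+|\zeta'|\,|\Sigma_-^{1/2}u|\big\}>a\Big)$$

for independent standard Gaussian vectors $\zeta\in\mathbb R^{n-r}$ and $\zeta'\in\mathbb R^N$. By Cauchy–Schwarz, the squared maximum is at most $|\zeta'|^2/q+\sum\lambda_k\zeta_k^2/(1-q\lambda_k)$. This has mean $\Psi(q)$. Take $q=1+4\delta$ and apply Bernstein's inequality.

*Step 2: resolvent traces.* For a deterministic sequence $q\in(0,1+2\delta]$ let $R=(\Psi(q)-T)^{-1}$. On (12), all eigenvalues of $R$ have order $q/N$. We claim that

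$$\operatorname{tr}R=(1+o(1))q,\qquad\operatorname{tr}R^2=(1+o(1))/|\Psi'(q)|,\tag{13}$$

in the sense that any fixed relative accuracy holds on an overwhelming event.

Put $a_k=q\lambda_k$ and $T_q=q(T-\tau I)/N$. Replacing $g_k$ by $g_k'$ changes $T_q$ by at most $a_k(|g_k|^2+|g_k'|^2)/N$ in trace norm. By Burkholder's inequality, normalized traces of Lipschitz functions of $T_q$ fluctuate by $O(N^{-1/2})$ in every $L^p$.

For $\operatorname{Im}z\ge2$ let

$$\mathfrak s=N^{-1}\mathbb E\operatorname{tr}(z-T_q)^{-1},\qquad b_k=N^{-1}g_k^\top(z-T_q+a_kg_kg_k^\top/N)^{-1}g_k .$$

The Sherman–Morrison formula gives

$$z\mathfrak s-1=\frac1N\sum_{k>r}\mathbb E\Big[a_k(b_k-\mathfrak s)+\frac{a_k^2b_k^2}{1-a_kb_k}\Big].$$

Here $\mathbb Eb_k-\mathfrak s=O(a_k/N)$, and $b_k-\mathfrak s\to0$ in probability uniformly in $k$. Both $b_k$ and $b_k/(1-a_kb_k)$ have modulus at most $|g_k|^2/N$. Hence $z=\psi_N(\mathfrak s)+o(1)$, where

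$$\psi_N(v)=\frac1v+\frac1N\sum_{k>r}\frac{a_k^2v}{1-a_kv}=\frac qN\big(\Psi(qv)-\tau\big).$$

Pass to a subsequence along which $\psi_N\to\psi$ and the mean spectral measure of $T_q$ converges. Put $v_0=(1+3\delta)/(1+2\delta)>1$. Then $\psi$ is strictly decreasing on $(0,v_0]$, and by (12) the limit measure is supported in $[-C,\psi(v_0)]$. Its Cauchy transform inverts $\psi$ near $0$, and hence on $(0,v_0)$ by analytic continuation. The value and the derivative at $v=1$ give (13).

*Step 3: the spectrum of $G$.* By the Schur complement, the number of $\ell_i$ above $\Psi(q)$ equals the number of eigenvalues above $1$ of $(\sqrt{\lambda_i\lambda_l}\,g_i^\top Rg_l)_{i,l\le r}$. By (13) and Bernstein's inequality, the $i$-th eigenvalue of this matrix is $(1+o(1))\lambda_iq$.

Take $q=(1\pm\delta')/\lambda_i$ for arbitrarily small fixed $\delta'$. For $i\le r<j$ we obtain, on overwhelming events,

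$$\ell_i=z_i+o(N\lambda_i),\qquad\ell_i-\ell_j\asymp N\lambda_i,\qquad\ell_r\ge c(N+\tau),\tag{14}$$

where $z_i=\Psi(1/\lambda_i)=\lambda_i(N+\sum_ju_{ij})$.

Now fix $i\le r$ and take $q=1/\lambda_i$. The eigenvalues $t_j$ of $T$ satisfy $\ell_{j+r}\le t_j\le\ell_j$. Therefore

$$A_i:=\sum_{j>r}\frac1{\ell_i-\ell_j}=\frac{1+o_{\mathbb P}(1)}{\lambda_i}.$$

We claim also that

$$B_i:=\sum_{j>r}\frac{\ell_j}{(\ell_i-\ell_j)^2}=(1+o_{\mathbb P}(1))\operatorname{tr}(TR^2)=(1+o_{\mathbb P}(1))\frac{\sum_ju_{ij}(1+u_{ij})}{\lambda_i(N-\sum_ju_{ij}^2)}.\tag{15}$$

For the first equality, replace $\ell_i$ by $z_i$ using (14). Note that $\operatorname{tr}(TR^2)\asymp\operatorname{tr}T/(N\lambda_i)^2$. If $\tau\ge N$, interlacing bounds the relative error by $C\|T\|/\operatorname{tr}T=O_{\mathbb P}(1/N)$.

If $\tau<N$, the function $x/(z_i-x)^2$ has derivative $O((N\lambda_i)^{-2})$ on $[0,t_1]$. By interlacing it then suffices to show that $\operatorname{tr}T-\sum_{j>r}\ell_j=o_{\mathbb P}(\operatorname{tr}T)$. This difference is at most $\sum_{l\le r}e_l^\top Te_l$, where the $e_l$ are the top unit eigenvectors of $G$. Let $\Pi$ project onto the span of $g_1,\dots,g_r$. The vector $(\ell_l-T)e_l$ lies in that span, and $\ell_l-T$ has bounded condition number and commutes with $T$. Thus $e_l^\top Te_l\le C\operatorname{tr}(T\Pi)$. Since $\mathbb E[\operatorname{tr}(T\Pi)\mid T]=r\operatorname{tr}T/N$, the first equality follows.

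For the second, let $R_k$ be $R$ with the $k$-th summand of $T$ removed. Then $\operatorname{tr}(TR^2)=\sum_{k>r}\lambda_kg_k^\top R^2g_k$, and by (13), uniformly in $k$,

$$g_k^\top R^2g_k=\frac{g_k^\top R_k^2g_k}{(1-\lambda_kg_k^\top R_kg_k)^2}=\frac{1+o_{\mathbb P}(1)}{|\Psi'(q)|(1-q\lambda_k)^2}.$$

On (12) the relative errors are bounded by $C(1+|g_k|^2/N)$. They therefore tend to zero in $L^1$ on that event and may be summed. This proves (15). In particular, $B_i/(\ell_iA_i^2)=(1+o_{\mathbb P}(1))\mathfrak f_i$.

*Step 4: evaluation of $X$.* Put

$$\varphi(z)=\frac1{z\,m_-(z)^2}\sum_{j>r}\frac{\ell_jw_j}{(z-\ell_j)^2},\qquad\varphi_0=\frac{\sum_{j>r}\ell_jw_j}{\ell_rN^2}.$$

Then $X$ is the sum of the residues of $(m_+-m_+^2/m)\varphi$ at $\mu_1,\dots,\mu_r$. Work on the overwhelming event where the last two bounds in (14) hold, $w_+\le\sqrt N$, and $N/2\le w_-\le2N$.

Consider the union of the discs with centres $\ell_i$ and radii $(\ell_i-\ell_{r+1})/2$, $i\le r$. On the $i$-th disc, $\operatorname{Re}m_-\ge c/\lambda_i$ and $|\varphi|\le C\varphi_0$. On the boundary of the union, $|z-\ell_l|\ge|z-\ell_{r+1}|/3$ for all $l\le r$. So $|m_+|\le Cw_+/(N\lambda_i)$ on the boundary arcs of the $i$-th disc.

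By Rouché's theorem, the zeros of $m$ in the union are exactly $\mu_1,\dots,\mu_r$. Integrating along its boundary gives

$$X=\sum_{i\le r}w_i\varphi(\ell_i)+O(w_+^2\varphi_0/N)\le Cw_+\varphi_0 .$$

Since $\sum_{j>r}\ell_j\le\operatorname{tr}T$, the ratio $X/\mathfrak f$ is bounded in $L^2$ on this event.

Off the event, use $X\le\min(r,\operatorname{tr}T/\mu_r)$. Here $\mu_r$ is at least the smallest eigenvalue of a standard $r\times r$ Wishart matrix with $W$ degrees of freedom. Hence $\|X\|_{L^4}\le C\min(1,\tau)\le CN^2\mathfrak f$. It follows that $X/\mathfrak f$ is bounded in $L^2$ on the whole space.

By Step 3 and the law of large numbers for $m_-(\ell_i)$, we have $\varphi(\ell_i)=(1+o_{\mathbb P}(1))\mathfrak f_i\bar w_i$. Here $\bar w_i$ is an average of $(w_j)_{j>r}$ with weights depending only on $\ell$, so $\mathbb E[w_i\bar w_i]=1$. Thus $X=\sum_i\mathfrak f_iw_i\bar w_i+o_{\mathbb P}(\mathfrak f)$.

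Uniform integrability gives $4\,\mathbb EX=(1+o(1))\mathfrak f$. Also $\mathbb EX^2=O(\mathfrak f^2)=o(\mathfrak f)$. Proposition 3.1 completes the proof. □

## 4 Questions not settled here

The proofs use Gaussian data, and we make no claim for other laws or for $r>W/2$. We do not identify the best constant in the worst-case rate. The exact formula does not cover growing $r$ or the critical window. The minimax problem in Deferred step 4.2 of [1] concerns a changing population and is not treated.

## 5 Combined statement

**Theorem 5.1 (Adjacent-window increment).** *Let the observations be i.i.d. centred Gaussian.*

*(a) There are absolute constants $c,C>0$ such that, for all $1\le r\le W/2$,*

$$c\Big(\frac rW\Big)^{2/3}\log W\le\sup_{n,\ \operatorname{rank}\Sigma\ge r}\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2\le C\Big(\frac rW\Big)^{2/3}\log W .$$

*(b) For fixed $r$ and $\varepsilon$, as $W\to\infty$, uniformly over all $n$ and all $\Sigma$ with $\lambda_r>0$ that satisfy Assumption 2.2,*

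$$\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=(4+o(1))\sum_{i\le r}\Big(\frac1{W-\sum_{j>r}u_{ij}^2}-\frac1{W+\sum_{j>r}u_{ij}}\Big).$$

*(c) In particular, if $r$ is fixed, $\lambda_{r+1}=O(1)$ and $\lambda_r\ge(1+c_0)\lambda_{r+1}+c_0n$ for a fixed $c_0>0$, then as $W\to\infty$, with no condition relating $n$ to $W$,*

$$\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=\frac{4+o(1)}{W^2}\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.$$

*Proof.* Part (a) is Theorems 3.5 and 3.6. Part (b) is Theorem 3.7. In (c), $\sum_ju_{ij}$ and $\sum_ju_{ij}^2$ are bounded, so (b) applies. It remains to note that $u_{ij}(1+u_{ij})=\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$. □

**Remark 5.2 (Earlier work).** The spectral assumptions of [1] imply those of part (c). That part is therefore the constant $2\mathfrak d_{\mathrm{sub}}/W^2$ of [1], without its deferred continuity step and without $W\ge C\log n$. Koman [5, Proposition 2] gives the same first-order constant in fixed dimension, for general strides. The one-sample counterpart is due to Koltchinskii and Lounici [6]. Part (b) shows how this constant must be corrected when $\sum_ju_{ij}$ is comparable to $W$ or larger. The threshold in Assumption 2.2 and the outlier map $\Psi$ come from spiked-model theory [7, 8].

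Riabov, Tikhonov and Bouchaud [9] compute averaged eigenvector overlaps for intersecting periods in the proportional regime. The exponent $2/3$ is familiar from white ensembles. It appears in the decorrelation transition of the Wigner minor process [10], and it is consistent with Wang's entrywise resampling threshold for PCA [11]. Barbe, De Bruyne and Allez [12] obtain limit laws for eigenvector overlaps of consecutive Wigner and white Wishart minors. Part (a) proves that, up to an absolute factor, no covariance in any dimension exceeds the rate attained by our identity and spiked-identity examples. It also determines the logarithm and the dependence on $r$. That logarithm is related to Anderson's orthogonality catastrophe [13] and to its random-matrix version [14].

The eigenvector formulas in §3.1 are classical rank-one update formulas [15]. Obtaining resolvent estimates by integration by parts is the loop-equation method [16, 17]. Step 3 of Proposition 3.2 is a matrix analogue of the Davenport–Pólya convolution theorem for log-convex sequences [18].

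## References

[1] *Adjacent-Window Fluctuations of Rolling-Covariance Spectral Projectors under a Static Gaussian Null*. Manuscript, June 27, 2026.

[2] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 19(33), 2014.

[3] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 43:5830–5847, 2002.

[4] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289, 1985.

[5] A. Koman. Error propagation in spectral functionals of shrinkage covariance estimators: perturbation bounds and calibrated inference. arXiv:2607.06373, 2026.

[6] V. Koltchinskii and K. Lounici. Normal approximation and concentration of spectral projectors of sample covariance. *Ann. Statist.*, 45:121–157, 2017.

[7] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33:1643–1697, 2005.

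[8] Z. Bai and J. Yao. On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.*, 106:167–177, 2012.

[9] V. Riabov, K. Tikhonov and J.-P. Bouchaud. Eigenvector overlaps of sample covariance matrices with intersecting time periods. arXiv:2509.25076, 2025.

[10] Z. Bao, G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev. Decorrelation transition in the Wigner minor process. arXiv:2503.06549, 2025.

[11] H. Wang. Resampling sensitivity of high-dimensional PCA. arXiv:2212.14531.

[12] A. Barbe, B. De Bruyne and R. Allez. The eigenvector bead process. arXiv:2511.12623, 2025.

[13] P. W. Anderson. Infrared catastrophe in Fermi gases with local scattering potentials. *Phys. Rev. Lett.*, 18:1049–1051, 1967.

[14] R. O. Vallejos, C. H. Lewenkopf and Y. Gefen. Orthogonality catastrophe in parametric random matrices. arXiv:cond-mat/0106640, 2001.

[15] J. R. Bunch, C. P. Nielsen and D. C. Sorensen. Rank-one modification of the symmetric eigenproblem. *Numer. Math.*, 31:31–48, 1978.

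[16] K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 91:151–204, 1998.

[17] P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.*, 390:1017–1079, 2022.

[18] H. Davenport and G. Pólya. On the product of two power series. *Canad. J. Math.*, 1:1–5, 1949.
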